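# Sharp Normal Approximation for Random Dirichlet Means in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ means of a Dirichlet process, given $n\geqslant 9$ observations with nonsingular sample covariance matrix and centred hat matrix $(p_{ij})$. For $k\geqslant5$, the total variation distance between the posterior and its normal approximation is shown to equal, within universal constant factors, the minimum of $1$ and $(\sum p_{ij}^3)^{1/2}+(\sum p_{ij}^4)^{1/2}$. This holds up to an explicit additive term for the prior, which vanishes for the Bayesian bootstrap. When that term is negligible, we obtain a necessary and sufficient condition for the Bernshteĭn–von Mises theorem with any number of means. For normal samples the condition is $k=o(n^{2/3})$, and the distance tends to $2\Phi(s/\sqrt6)-1$ when $k^3/n^2\to s^2$. Symmetrised normal samples allow $k=o(n^{3/4})$, and no data allow more. Corresponding bounds hold for a general Dirichlet parameter, under moment and boundedness conditions.

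**AMS Mathematics Subject Classifications:** 62F15, 62G20, 60F05, 60E07.

**Key words:** Bayesian bootstrap, Bernshteĭn–von Mises theorems, Dirichlet process, fourth moment theorem, high dimension, infinite divisibility, total variation.

## 1. Introduction and Summary

Let $P\sim\mathrm{Dir}(aP_0)$ be a Dirichlet process (Ferguson, 1973), and let $\theta=\int g\,\mathrm dP$ be a vector of $k$ random means. Hjort and Ongaro (2005, Sections 2 and 6) use the fact that $\theta$ becomes infinitely divisible when multiplied by an independent gamma variable. They deduce that, for fixed $k$, the prior of $\theta$ is nearly normal when $a$ is large and the posterior is nearly normal when the sample is large. We ask how many means can be treated at once, if the approximation is to hold for every credible set.

Given data $x_1,\dots,x_n$, let $\bar g$ and $\Sigma_n$ be the mean and covariance matrix of $g$ under the empirical distribution $P_n$, with $\Sigma_n$ nonsingular. Put

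$$p_{ij}=n^{-1}(g(x_i)-\bar g)^{\rm t}\Sigma_n^{-1}(g(x_j)-\bar g),\qquad \Delta_n=\Big(\sum_{i,j}p_{ij}^3\Big)^{1/2}+\Big(\sum_{i,j}p_{ij}^4\Big)^{1/2}.\tag{1.1}$$

The matrix $(p_{ij})$ is an orthogonal projection of rank $k$. The first sum, which is nonnegative, is Mardia's (1970) skewness divided by $n$. Let $D_n$ be the total variation distance between the posterior of $\theta$ and $\mathrm N_k(\bar g,\Sigma_n/(n+1))$. For the Bayesian bootstrap of Rubin (1981), which is the case $a=0$, our main result says that

$$c\min(1,\Delta_n)\leqslant D_n\leqslant C\min(1,\Delta_n)\qquad\text{for all }k\geqslant5,\ n\geqslant9.\tag{1.2}$$

The constants are universal and the data are otherwise arbitrary. A proper prior adds an explicit error term, finite under the logarithmic moment condition needed for $\theta$ to exist.

Normal limits for Dirichlet posteriors have a long history. Lo (1987) and Weng (1989) give first and second order results for the Bayesian bootstrap, and Ray and van der Vaart (2021) treat classes of functions. Belomestny et al. (2023) give nonasymptotic normal bounds for one mean. Total variation theorems in growing dimension include those of Boucheron and Gassiat (2009) for cell probabilities and Spokoiny (2013) for smooth parametric models. Katsevich (2023a,b) reaches $k=o(\sqrt n)$ in such models and identifies a leading skewness term.

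The general central limit theorems known to us also stop at $\sqrt n$ for the present problem. The entropy bound of Bubeck and Ganguly (2018) for linear images of independent variables is at best of order $k^2/n$. The bounds of Fang and Koike (2024) for convex sets involve $\sum p_{ii}^2\geqslant k^2/n$, although balls allow larger $k$. We find that $\sqrt n$ is the true threshold for equally likely categories, while for normal samples it is $n^{2/3}$. In form, (1.2) resembles the optimal fourth moment theorem of Nourdin and Peccati (2015), which concerns a single variable in a Wiener chaos.

Section 2 develops expansions for gamma integrals. The main step is a bound on their Fisher information matrix that does not depend on the dimension. Section 3 gives upper and lower bounds for a general Dirichlet mean. Section 4 treats posteriors, including the exact limit in the critical window, and Section 5 finds the thresholds for random samples.

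Several ingredients are not new. Infinite divisibility is used as by Hjort and Ongaro. Integration by parts in jump sizes goes back to Bismut (1983), and splitting off a smooth component is familiar from, e.g., Bally and Caramellino (2016). The successive corrections in Proposition 1 adapt the golfing scheme of Gross (2011) to the jumps of a gamma process. The contraction argument in Section 4.2 is in the spirit of Nualart and Peccati (2005).

## 2. Scores and Expansions for Gamma Vectors

Constants $c,C>0$ are universal unless a dependence is indicated. They never depend on the dimension. Tensors carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and Sym denotes symmetrisation. A test function $F$ is smooth, has bounded derivatives of all orders, and satisfies $|F|\leqslant1$. The total variation distance is $d(U,V)=\frac12\sup_F|\mathrm EF(U)-\mathrm EF(V)|$.

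Let $Z$ be a standard normal vector, independent of everything else. Define the symmetric Hermite tensors by $\exp(u\cdot z-\frac12|u|^2)=\sum_j\langle u^{\otimes j},H_j(z)\rangle/j!$. We use the following standard facts (Janson, 1997, Chs. 3 and 5).

(H1) $\mathrm E\langle A,\nabla^jF(Z)\rangle=\mathrm EF(Z)\langle A,H_j(Z)\rangle$. The variables $\langle A,H_j(Z)\rangle$ are orthogonal for different $j$ and have second moment $j!\|\mathrm{Sym}A\|^2$.

(H2) On polynomials in $Z$ of degree at most $m$, the $L^p$ norm, $1\leqslant p<\infty$, is equivalent to the $L^2$ norm, with constants depending only on $m$ and $p$.

(H3) The product $\langle A,H_i\rangle\langle B,H_j\rangle$ is a sum over all partial matchings of the indices of $A$ with those of $B$. Each term is $A\otimes B$, contracted along the matching, paired with the Hermite tensor of the remaining order.

Let $\beta$ be a finite measure on a Euclidean space, with finite second moments, and let $\Gamma$ be a gamma process with shape measure $\beta$. We call $X=\int v\,\mathrm d(\Gamma-\beta)$ the *gamma vector* with shape $\beta$. It is infinitely divisible, and its Lévy measure $\Pi$ is the image of $s^{-1}e^{-s}\mathrm ds\,\mathrm d\beta(v)$ under $(s,v)\mapsto sv$. Write

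$$T_j=\int v^{\otimes j}\,\mathrm d\beta,\qquad \ell_m=\int|v|^m\,\mathrm d\beta .$$

The cumulant tensor of order $j\geqslant 2$ is $(j-1)!\,T_j$. We call $\beta$ isotropic if $T_2=I$, and we write $X_t$ for the gamma vector with shape $t\beta$.

A random vector $\rho$, defined jointly with $U$, is a *score for $U$ with bound $B$* if $\mathrm E\nabla F(U)=\mathrm EF(U)\rho$ for all test functions and $\mathrm E(w\cdot\rho)^2\leqslant B|w|^2$ for all $w$. It remains a score when an independent vector is added to $U$. Integrating along a segment gives $d(U+u,U)\leqslant B^{1/2}|u|$. Hence, for $V$ independent of $U$,

$$d(U+V,U)\leqslant(1+B^{1/2})\,\mathrm E\min(1,|V|).\tag{2.1}$$

PROPOSITION 1. *If $\beta$ is isotropic and concentrated on $|v|^2\leqslant1/96$, then $X$ has a score with bound $384\pi^2$.*

*Proof.* The density $f(s)=4\sin^2(2\pi s)$ on $[\frac12,1]$, extended by zero, is continuously differentiable and has Fisher information $16\pi^2$. Put $\lambda=1/12$. For $j\geqslant0$ and $2^{-j-1}<s\leqslant2^{-j}$,

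$$s^{-1}e^{-s}\geqslant 2^j/e\geqslant\lambda2^jf(2^js).$$

Splitting the Lévy measure accordingly gives

$$X=X^0+\sum_{j\geqslant0}2^{-j}\sum_lS_{jl}V_{jl}.$$

Here $\{V_{jl}\}_l$ is, for each $j$, a Poisson process with finite intensity $\lambda\beta$, and the $S_{jl}$ have density $f$. These processes, the $S_{jl}$ and $X^0$ are independent. The series converges in $L^1$.

The matrices $B_j=\lambda^{-1}\sum_lV_{jl}V_{jl}^{\rm t}$ are independent with mean $I$. For fixed $w$,

$$\mathrm E|(I-B_j)w|^2=\lambda^{-1}\int(v\cdot w)^2|v|^2\,\mathrm d\beta\leqslant|w|^2/8 .$$

Set $w_0=w$ and $w_{j+1}=(I-B_j)w_j$. Then $\mathrm E|w_j|^2\leqslant8^{-j}|w|^2$, and

$$w=w_J+\lambda^{-1}\sum_{j<J}\sum_l(V_{jl}\cdot w_j)V_{jl}.$$

Now $V_{jl}\cdot\nabla F(X)=2^j\,\partial F(X)/\partial S_{jl}$, and the $w_j$ depend only on the $V$s. Conditioning on the $V$s and integrating by parts in each $S_{jl}$ yields

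$$\mathrm E\,w\cdot\nabla F(X)=\mathrm E\,w_J\cdot\nabla F(X)+\mathrm EF(X)\sum_{j<J}\rho_j(w),$$

where

$$\rho_j(w)=-\frac{2^j}{\lambda}\sum_l(V_{jl}\cdot w_j)\frac{f'}{f}(S_{jl}).$$

Given the $V$s, all these summands are independent and centred. Since $w_j$ is independent of the $j$th Poisson process,

$$\mathrm E\rho_j(w)^2=16\pi^2\,4^j\lambda^{-1}\mathrm E|w_j|^2\leqslant192\pi^2\,2^{-j}|w|^2 .$$

Thus $\sum_j\rho_j(w)$ converges in $L^2$ and is linear in $w$, so it has the form $w\cdot\rho$. Its second moment is at most $384\pi^2|w|^2$. Let $J\to\infty$. □

For isotropic $\beta$ we interpolate between $Z$ and $X$ by $Z_t=X_t+(1-t)^{1/2}Z$, $0\leqslant t\leqslant1$.

PROPOSITION 2. *Let $\beta$ be isotropic, let $r$ be a positive integer, and suppose that*

$$\int_{|v|^2>1/(384r)}|v|^2\,\mathrm d\beta\leqslant\tfrac12 .\tag{2.2}$$

*Then $X_{1/(2r)}$ has a score with bound $C_0r$, where $C_0=1536\pi^2$. Moreover, for all $t\in[0,1]$, $j\leqslant r$, tensors $A$ of order $j$ and test functions $F$,*

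$$|\mathrm E\langle A,\nabla^jF(Z_t)\rangle|\leqslant(C_0r)^{j/2}\|A\|.\tag{2.3}$$

*Proof.* Let $\beta'$ be the restriction of $\beta$ to $|v|^2\leqslant1/(384r)$. The gamma vector with shape $\beta'/(2r)$ has covariance matrix $\Lambda\geqslant I/(4r)$. After multiplication by $\Lambda^{-1/2}$ it satisfies the hypotheses of Proposition 1. It therefore has a score with bound $C_0r$, and it is an independent summand of $X_{1/(2r)}$.

For $t\geqslant\frac12$, the vector $Z_t$ has $r$ independent summands distributed as $X_{1/(2r)}$. For $t<\frac12$ it has $r$ independent $\mathrm N(0,I/(2r))$ summands. In both cases these have independent scores $\rho_1,\dots,\rho_r$ with bound $C_0r$. One integration by parts in each of $j$ summands gives

$$\mathrm E\langle A,\nabla^jF(Z_t)\rangle=\mathrm EF(Z_t)\langle A,\rho_1\otimes\dots\otimes\rho_j\rangle .$$

The second moment operator of $\rho_1\otimes\dots\otimes\rho_j$ is a tensor product, with norm at most $(C_0r)^j$. The Cauchy–Schwarz inequality gives (2.3). □

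For each integer $m\geqslant5$, fix $\eta_m\in(0,1)$ so small that $\ell_m\leqslant\eta_m$ implies (2.2) for all $r\leqslant2m$. Markov's inequality makes this possible.

PROPOSITION 3. *Let $\beta$ be isotropic with $\ell_m\leqslant\eta_m$. Put $\tau=\|T_3\|+\|T_4\|$ and $q=\sum_{j=3}^{m-1}j^{-1}\langle T_j,H_j\rangle$. Then $d(X,Z)\leqslant C_m(\tau+\ell_m)$, and for all test functions*

$$|\mathrm EF(X)-\mathrm EF(Z)\{1+q(Z)\}|\leqslant C_m(\tau^2+\ell_m).\tag{2.4}$$

*Proof.* Since $\int ww^{\rm t}\,\mathrm d\Pi=I$, the generator of $X_t$ minus that of Brownian motion is

$$\mathcal AF(x)=\int\{F(x+w)-F(x)-w\cdot\nabla F(x)-\tfrac12\langle w^{\otimes2},\nabla^2F(x)\rangle\}\,\mathrm d\Pi(w).$$

It preserves the class of bounded smooth functions with bounded derivatives, and $(\mathrm d/\mathrm dt)\mathrm EF(Z_t)=\mathrm E\mathcal AF(Z_t)$. Hence, for every $J\geqslant1$,

$$\mathrm EF(X)=\sum_{j<J}\frac{\mathrm E\mathcal A^jF(Z)}{j!}+\int_0^1\frac{(1-t)^{J-1}}{(J-1)!}\,\mathrm E\mathcal A^JF(Z_t)\,\mathrm dt.\tag{2.5}$$

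Taylor's formula in $w$ gives

$$\mathcal AF(x)=\sum_{j=3}^{m-1}\frac{\langle T_j,\nabla^jF(x)\rangle}{j}+\int\!\!\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}\langle w^{\otimes m},\nabla^mF(x+sw)\rangle\,\mathrm ds\,\mathrm d\Pi(w).\tag{2.6}$$

Consider any sum or integral of operators $F\mapsto\langle A,\nabla^jF(\cdot+u)\rangle$. Call the largest $j$ its *order*, and the corresponding sum or integral of the $\|A\|$ its *weight*. Under composition, orders add and weights multiply. By (2.3), an operator $\mathcal B$ of order at most $r$ satisfies

$$|\mathrm E\mathcal BF(Z_t)|\leqslant (C_0r)^{r/2}\,\mathrm{weight}(\mathcal B)\quad\text{whenever (2.2) holds.}\tag{2.7}$$

The last term of (2.6) has weight $\ell_m/m$. For $4\leqslant j<m$, split $T_j$ at $|v|=1$. The outer part has norm at most $\ell_m$. The inner part has squared norm

$$\iint_{|v|,|v'|\leqslant1}(v\cdot v')^j\,\mathrm d\beta\,\mathrm d\beta\leqslant\iint(v\cdot v')^4\,\mathrm d\beta\,\mathrm d\beta=\|T_4\|^2 .$$

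Consequently

$$\mathrm{weight}\big(\mathcal A-\tfrac13\langle T_3,\nabla^3\rangle\big)\leqslant C_m(\|T_4\|+\ell_m).\tag{2.8}$$

The first claim follows from (2.5) with $J=1$ and (2.7). For the second take $J=2$. The integral is then at most $C_m(\tau+\ell_m)^2$ in absolute value, and by (H1) the term $\mathrm E\mathcal AF(Z)$ is within $C_m\ell_m$ of $\mathrm EF(Z)q(Z)$. □

## 3. The Distance of a Dirichlet Mean from Normality

Let $P\sim\mathrm{Dir}(aP_0)$, with $a\geqslant9$ throughout this section. Suppose that $g(\xi)$, for $\xi\sim P_0$, has mean $\theta_0$ and nonsingular covariance matrix $\Sigma$. Put

$$Y=\Sigma^{-1/2}(g(\xi)-\theta_0),\qquad W=(a+1)^{1/2}\Sigma^{-1/2}(\theta-\theta_0),\qquad M_j=\mathrm EY^{\otimes j}.$$

Fix an integer $m\geqslant5$ with $\mathrm E|Y|^m<\infty$, and define

$$\Delta=\frac{\|M_3\|}{\sqrt a}+\frac{\|M_4\|}{a},\qquad L_m=a\,\mathrm E\Big(\frac{1+|Y|^2}{a}\Big)^{m/2}.$$

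For an independent copy $Y'$ we have $\|M_j\|^2=\mathrm E(Y\cdot Y')^j$ and $\mathrm E(Y\cdot Y')^2=k$. Jensen's inequality therefore gives

$$k/a\leqslant\|M_4\|/a\leqslant\Delta.\tag{3.1}$$

THEOREM 1. *In this setting the following hold.*

(i) $d(W,Z)\leqslant C_m(\Delta+L_m)$.

(ii) *If $|Y|^2\leqslant a$ a.s., then $d(W,Z)\geqslant1-C/\Delta^2$.*

(iii) *Suppose that $|Y|^2\leqslant a$ a.s., that $L_m\leqslant K(\Delta+\Delta^2)$, and that either $k\geqslant5$ or $\Delta\geqslant12/a$. Then*

$$c_{m,K}\min(1,\Delta)\leqslant d(W,Z)\leqslant C_{m,K}\min(1,\Delta).$$

Let $\beta$ and $\widetilde\beta$ be $a$ times the laws of $Y/\sqrt a$ and $(1,Y)/\sqrt a$. Both are isotropic. For $\beta$ we have $\tau=\Delta$ and $\ell_m\leqslant L_m$, and for $\widetilde\beta$ we have $\ell_m=L_m$. By Theorem 1 of Hjort and Ongaro (2005), applied to linear combinations of the coordinates, the corresponding gamma vectors are

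$$X=RW,\qquad\widetilde X=\big((G-a)/\sqrt a,\;X\big),\qquad R=G/\{a(a+1)\}^{1/2},$$

where $G\sim\mathrm{Gam}(a,1)$ is independent of $W$. The moments of the gamma distribution give

$$\mathrm ER^2=1,\qquad\mathrm{Var}\,R^2=2b/a,\qquad\mathrm E|R^2-1|^p\leqslant C_pa^{-p/2},\tag{3.2}$$

with $b=2+1/(a+1)\leqslant2.1$. The theorem follows from the next two propositions.

PROPOSITION 4. *If $L_m\leqslant\eta_m$, then $d(W,X)\leqslant Ck/a$.*

*Proof.* The vector $W$ is a function of $\widetilde X=(\widetilde X_0,X)$, and replacing $X$ by $rX$ turns it into $rW$. With $R'$ an independent copy of $R$, it follows that

$$d(W,X)=d(W,R'W)\leqslant d\big(\widetilde X,(\widetilde X_0,R'X)\big).$$

For a test function put $F_r(x_0,x)=F(x_0,rx)$ and $\psi(r)=\mathrm EF_r(\widetilde X)$. Write $\widetilde X$ as a sum of four independent gamma vectors with shape $\widetilde\beta/4$. By Proposition 2 these have scores with bound $2C_0$. Let $X^{(i)}$ and $\rho_i$ be the last $k$ coordinates of the $i$th summand and of its score.

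Given $i,j$, choose distinct $l,l'$ outside $\{i,j\}$ and integrate by parts in those two summands. This gives

$$r^2\psi''(r)=\sum_{i,j}\mathrm E\langle X^{(i)}\otimes X^{(j)},\nabla_x^2F_r(\widetilde X)\rangle=\sum_{i,j}\mathrm EF_r(\widetilde X)(X^{(i)}\cdot\rho_l)(X^{(j)}\cdot\rho_{l'}).$$

As $\mathrm E(X^{(i)}\cdot\rho_l)^2\leqslant Ck$, we get $|\psi''(r)|\leqslant Ck/r^2$. In the same way $|\psi'(1)|\leqslant C\sqrt k$. Hence

$$|\mathrm E\psi(R')-\psi(1)|\leqslant C\sqrt k\,|\mathrm ER-1|+Ck\,\mathrm E(R-1-\log R).$$

Finally, $|\mathrm ER-1|\leqslant1/a$ and $\mathrm E(R-1-\log R)\leqslant\mathrm E(R+R^{-1}-2)\leqslant4/a$. □

The lower bounds allow for a perturbation $U$, which will later represent the prior.

PROPOSITION 5. *Let $U$ be independent of $X$, and put $\varepsilon=\mathrm E\min(1,|U|)$. If $|Y|^2\leqslant a$ a.s., then*

$$d(X+U,RZ)\geqslant1-C/\Delta^2-\varepsilon.\tag{3.3}$$

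*Under the assumptions of Theorem* 1(iii),

$$d(X+U,RZ)\geqslant c_{m,K}\min(1,\Delta)-C_{m,K}\,\varepsilon.\tag{3.4}$$

*Proof.* Let $\omega\leqslant1$ be the supremum of $|v|$ on the support of $\beta$. For any tensor $B$ of order $l\geqslant1$, contract one index with $v$, apply the Cauchy–Schwarz inequality to the others, and use isotropy. This gives

$$\int\langle B,v^{\otimes l}\rangle^2\,\mathrm d\beta\leqslant\omega^{2l-2}\|B\|^2 .\tag{3.5}$$

With $\Pi$ in place of $\beta$ there is an extra factor $(2l-1)!$.

To prove (3.3) we use the statistic $Q=\langle T_3,H_3\rangle+\langle T_4,H_4\rangle$. The generating function of the $H_j$ and the cumulants of $X$ give

$$\bar Q(x):=\mathrm EQ(X+x)=2\|T_3\|^2+6\|T_4\|^2+8\langle T_4,T_3\otimes x\rangle+\langle T_3,x^{\otimes3}\rangle+\langle T_4,x^{\otimes4}\rangle .$$

By (3.5),

$$|\langle T_4,T_3\otimes x\rangle|=\Big|\int\langle T_3,v^{\otimes3}\rangle(v\cdot x)\,\mathrm d\beta\Big|\leqslant\|T_3\|\,|x|.$$

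Fix $|u|\leqslant1$. Then $\bar Q(u)\geqslant\Delta^2-C\Delta$, and $\bar Q(u+x)-\bar Q(u)=\sum_{j=1}^4\langle A_j,x^{\otimes j}\rangle$ with symmetric $A_j$ and $\|A_j\|\leqslant C\Delta$.

The variance formula for square integrable functions of a Poisson process (Last and Penrose, 2011, Theorem 1.1) here reads

$$\mathrm{Var}\,Q(X+u)=\sum_{i=1}^4\frac1{i!}\int\{\partial_{w_1}\cdots\partial_{w_i}\bar Q(u)\}^2\,\mathrm d\Pi^{\otimes i},$$

where $\partial_w$ is the difference operator $\partial_wh=h(\cdot+w)-h$. Each iterated difference is a sum of boundedly many terms $\langle A_j,w_1^{\otimes l_1}\otimes\dots\otimes w_i^{\otimes l_i}\rangle$, with all $l_1,\dots,l_i\geqslant1$. Applying (3.5) in each variable shows that $\mathrm{Var}\,Q(X+u)\leqslant C\Delta^2$.

For the other law we use

$$H_3(rz)=r^3H_3(z)+3r(r^2-1)\,\mathrm{Sym}(z\otimes I),$$

$$H_4(rz)=r^4H_4(z)+6r^2(r^2-1)\,\mathrm{Sym}(H_2(z)\otimes I)+3(r^2-1)^2\Psi,$$

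where $\Psi=\mathrm{Sym}(I\otimes I)$. Contraction with $I$ multiplies a norm by at most $\sqrt k$, and $k=\mathrm E|Y|^2\leqslant a$. So (H1) and (3.2) give

$$\mathrm EQ(RZ)^2\leqslant C\Delta^2\,\mathrm E\big[(1+R^8)\{1+k^2(R^2-1)^4\}\big]\leqslant C\Delta^2 .$$

When $\Delta$ exceeds a universal constant, apply Chebyshev's inequality to the event $\{Q>\Delta^2/2\}$ under both laws, and note that $\Pr\{|U|>1\}\leqslant\varepsilon$. This proves (3.3) for such $\Delta$. For smaller $\Delta$ it is trivial after enlarging $C$.

By (3.3), it suffices to prove (3.4) for $\Delta\leqslant\Delta_0$, a universal constant. From now on constants may depend on $m$ and $K$, but not on the integer $N$, which is chosen below.

Add $N$ independent copies of each vector and divide by $\sqrt N$. Then $RZ$ becomes $\bar RZ$ in law, where $\bar R^2$ is an average of $N$ copies of $R^2$. The vector $X$ becomes an isotropic gamma vector $X^{[N]}$ with tensors $N^{1-j/2}T_j$. Its parameters satisfy

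$$\frac{\Delta}{N}\leqslant\tau_N=\frac{\|T_3\|}{\sqrt N}+\frac{\|T_4\|}{N}\leqslant\frac{\Delta_0}{\sqrt N},\qquad \ell_{m,N}\leqslant \frac{C\Delta}{N^{3/2}}\leqslant\frac{C\tau_N}{\sqrt N}.$$

For large $N$, Propositions 2 and 3 therefore apply to $X^{[N]}$. Subadditivity of $d$ under convolution, together with (2.1), gives

$$N\,d(X+U,RZ)\geqslant d(X^{[N]},\bar RZ)-CN\varepsilon.\tag{3.6}$$

We next expand the law of $\bar RZ$. The function $\chi(s)=\mathrm EF(\sqrt sZ)$ has derivatives $\chi^{(j)}(s)=2^{-j}\mathrm E\langle I^{\otimes j},\nabla^{2j}F(\sqrt sZ)\rangle$. By (H1) these are bounded by $C_jk^{j/2}s^{-j}$. Thus $\chi$ differs from its quadratic Taylor polynomial at $1$ by at most $Ck^{3/2}|s-1|^3$. For $s\geqslant\frac12$ this is Taylor's theorem, and for $s<\frac12$ one bounds each term separately.

By (3.2) and a fourth moment calculation, $\mathrm E|\bar R^2-1|^3\leqslant C(aN)^{-3/2}$. By (3.1), $k/(aN)\leqslant\tau_N$. Hence

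$$\Big|\mathrm EF(\bar RZ)-\mathrm EF(Z)\Big\{1+\frac{b}{4aN}\langle\Psi,H_4(Z)\rangle\Big\}\Big|\leqslant C\tau_N^{3/2}.$$

Subtract this expansion from (2.4) and take the supremum over $F$. Using (H2) with $p=1$, and then (H1), we find

$$d(X^{[N]},\bar RZ)\geqslant c\Big\{\frac{\|T_3\|}{\sqrt N}+\frac{\|M_4-b\Psi\|}{aN}\Big\}-CN^{-1/4}\tau_N.\tag{3.7}$$

It remains to rule out cancellation in $M_4-b\Psi$. We have $\|\Psi\|^2=k(k+2)/3$ and $\langle M_4,\Psi\rangle=\mathrm E|Y|^4\geqslant k^2$. If $k\geqslant5$, the projection of $M_4$ on $\Psi$ is $\mu\Psi$ with $\mu\geqslant3k/(k+2)\geqslant15/7$. Therefore

$$\|M_4-b\Psi\|\geqslant(1-b/\mu)\|M_4\|\geqslant\|M_4\|/50 .$$

If $k\leqslant4$ and $\Delta\geqslant12/a$, then $b\|\Psi\|/(aN)\leqslant6/(aN)\leqslant\tau_N/2$. In both cases the braces in (3.7) are at least $\tau_N/50$.

Fix $N=N(m,K)$ so large that the last term of (3.7) is at most $c\tau_N/100$. Then (3.6) and $\tau_N\geqslant\Delta/N$ give (3.4). □

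*Proof of Theorem* 1. Part (i) is trivial if $L_m>\eta_m$. Otherwise it follows from Propositions 3 and 4 and (3.1). It implies the upper bound in (iii). Multiplication by the independent variable $R$ gives $d(W,Z)\geqslant d(X,RZ)$, so Proposition 5 with $U=0$ supplies both lower bounds. □

*Remarks.* (1) Suppose $|Y|^2\leqslant a^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. Taking $m\geqslant\max(5,4/\gamma)$ gives $L_m\leqslant2^{m/2}/a\leqslant2^{m/2}\Delta$, so (iii) applies for all $k\geqslant5$. For instance, let $Y$ consist of $k$ independent random signs, with $5\leqslant k\leqslant a^{1-\gamma}$. Then $M_3=0$ and $\|M_4\|^2=3k^2-2k$, and the distance has exact order $k/a$.

(2) The restriction for $k\leqslant4$ reflects a real cancellation. From $X=RW$ one finds that the fourth cumulant of $W$ is $6(a+1)(M_4-b\Psi)/\{(a+2)(a+3)\}$. For a symmetric scalar $Y$ with $\mathrm EY^4=2$, this has order $a^{-2}$, whereas $\Delta=2/a$.

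## 4. Bernshteĭn–von Mises Theorems in Any Dimension

Let the prior now be $\mathrm{Dir}(aP_0)$ with any $a\geqslant0$ and $\int\log(1+|g|)\,\mathrm dP_0<\infty$. The posterior is $\mathrm{Dir}(aP_0+nP_n)$. With $D_n$ and $\Delta_n$ as in Section 1, put

$$v(x)=n^{-1/2}\big(1,\Sigma_n^{-1/2}(g(x)-\bar g)\big),\qquad\varepsilon_n=a\int\log\{1+|v(x)|\}\,\mathrm dP_0(x).$$

### 4.1. A NECESSARY AND SUFFICIENT CONDITION

THEOREM 2. *For every data set with $n\geqslant9$ and $\Sigma_n$ nonsingular,*

$$1-C/\Delta_n^2-C\varepsilon_n\leqslant D_n\leqslant C(\Delta_n+\varepsilon_n).$$

*If $k\geqslant5$ or $\Delta_n\geqslant12/n$, then also*

$$D_n\geqslant c\min(1,\Delta_n)-C\varepsilon_n .$$

*Consequently, if $n\to\infty$ and $\varepsilon_n\to0$, with $k$ varying arbitrarily, then $D_n\to0$ if and only if $\sum p_{ij}^3\to0$ and $\sum p_{ij}^4\to0$.*

*Proof.* Use the notation of Section 3 with $(n,P_n)$ in place of $(a,P_0)$. Then $\|T_3\|^2=\sum p_{ij}^3$ and $\|T_4\|^2=\sum p_{ij}^4$, so $\Delta=\Delta_n$. Also $|Y|^2\leqslant n\max p_{ii}\leqslant n$. Since $\sum p_{ii}=k$,

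$$\sum_ip_{ii}^4\geqslant\frac{k^4}{n^3},\qquad L_8=\sum_i(n^{-1}+p_{ii})^4\leqslant16\sum_ip_{ii}^4\leqslant16\sum_{i,j}p_{ij}^4.\tag{4.1}$$

We may thus take $m=8$ and $K=16$ in Section 3. This already proves (1.2).

Let $W_n=(n+1)^{1/2}\Sigma_n^{-1/2}(\theta-\bar g)$ under the posterior. The gamma process with shape $aP_0+nP_n$ is a sum of independent prior and data parts. Let $\Gamma_0$ be the prior part, and put $\widetilde U=\int v\,\mathrm d\Gamma_0$. The function that maps $\widetilde X$ to $W$ maps $\widetilde X+\widetilde U$ to $W_n$. The Laplace transform of $\Gamma_0$ gives

$$\mathrm E\min(1,|\widetilde U|)\leqslant2\,\mathrm E\Big\{1-\exp\Big(-\int|v|\,\mathrm d\Gamma_0\Big)\Big\}=2(1-e^{-\varepsilon_n})\leqslant2\varepsilon_n .$$

By Proposition 2 and (2.1),

$$d(W_n,W)\leqslant C\varepsilon_n\quad\text{whenever }L_8\leqslant\eta_8 .\tag{4.2}$$

With Theorem 1(i) and (4.1), this proves the upper bound when $16\Delta_n^2\leqslant\eta_8$. Otherwise that bound is trivial.

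For the lower bounds, let $U$ consist of the last $k$ coordinates of $\widetilde U$. Put $R^+=G_{n+a}/\{n(n+1)\}^{1/2}$, where $G_{n+a}$ is the total mass of the gamma process. Then $R^+$ is independent of $W_n$, and $R^+W_n=X+U$. Hence

$$D_n\geqslant d(X+U,R^+Z)\geqslant d(X+U,RZ)-d(G_{n+a},G_n).$$

The $\mathrm{Gam}(n,1)$ density is unimodal and bounded by $C/\sqrt n$, so a shift by $u\geqslant0$ changes it by at most $Cu/\sqrt n$ in total variation. Thus $d(G_{n+a},G_n)\leqslant Ca/\sqrt n$. This is at most $C\varepsilon_n$, because $|v|\geqslant n^{-1/2}$. Proposition 5 now gives both lower bounds.

For the last assertion, note that a subsequence on which $\Delta_n$ stays away from zero eventually has $\Delta_n\geqslant12/n$. □

### 4.2. THE CRITICAL WINDOW

When the fourth order sum vanishes, the skewness determines the limiting distance exactly. Let $\Phi$ be the standard normal distribution function.

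THEOREM 3. *Consider data sets with $\Sigma_n$ nonsingular such that $\varepsilon_n\to0$, $\sum p_{ij}^4\to0$ and $\sum p_{ij}^3\to s^2$, where $0\leqslant s<\infty$. Then*

$$D_n\to2\Phi(s/\sqrt6)-1 .$$

*Proof.* By (3.1) and (4.1), the quantities $k/n$, $L_8$ and $\omega=\max_ip_{ii}^{1/2}$ tend to zero. So $d(W_n,X)\to0$, by (4.2) and Proposition 4, and it suffices to study $d(X,Z)$. Condition (2.2) holds eventually for every fixed $r$.

Put $A=T_3/3$, $\mathcal B=\langle A,\nabla^3\rangle$ and $q_j=\langle A^{\otimes j},H_{3j}(Z)\rangle$. The weight of $\mathcal B$ is bounded, so by (2.8) the weight of $\mathcal A^j-\mathcal B^j$ tends to zero for each $j$. We may therefore replace $\mathcal A$ by $\mathcal B$ in (2.5), with an error that is $o(1)$ uniformly in $F$. Applying (2.3) with $r=3J$ to the remainder gives, for fixed $J$,

$$\Big|\,2d(X,Z)-\mathrm E\Big|\sum_{j=1}^{J-1}\frac{q_j}{j!}\Big|\,\Big|\leqslant\frac{(3C_0J)^{3J/2}}{J!}\|\mathrm{Sym}A^{\otimes J}\|+o(1).\tag{4.3}$$

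Let $\sigma_n^2=\mathrm Eq_1^2=6\|A\|^2$, which tends to $\sigma^2=2s^2/3$. Expand $q_1q_j$ by (H3). The empty matching gives $q_{j+1}$. The matchings that join all three indices of the first factor to a single copy of $A$ give $j\sigma_n^2q_{j-1}$.

Every other matching joins the first factor to some copy of $A$ along one or two indices. By (3.5), $A$ has operator norm at most $\omega$ as a $k\times k^2$ matrix. This contraction therefore has norm at most $\omega\|A\|$. By the Cauchy–Schwarz inequality, attaching each further copy multiplies the norm by at most $\|A\|$. Hence

$$q_{j+1}=q_1q_j-j\sigma^2q_{j-1}+o(1)$$

in $L^2$, and by (H2) in every $L^p$.

Define polynomials by $h_0=1$, $h_1(x)=x$ and $h_{j+1}=xh_j-j\sigma^2h_{j-1}$. These are the Hermite polynomials for $\zeta\sim\mathrm N(0,\sigma^2)$. By induction, $q_j-h_j(q_1)\to0$ in every $L^p$. In particular $\mathrm Eh_j(q_1)\to0$ for $j\geqslant1$, so $q_1$ converges to $\zeta$ in all moments and in distribution. Furthermore,

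$$(3J)!\,\|\mathrm{Sym}A^{\otimes J}\|^2=\mathrm Eq_J^2\to J!\,\sigma^{2J}.$$

The limit of the right hand side of (4.3) is thus at most $(eC_0)^{3J/2}\sigma^J/\sqrt{J!}$, which tends to zero as $J\to\infty$. Since $\sum_{j\geqslant 0}h_j(\zeta)/j!=\exp(\zeta-\sigma^2/2)$ in $L^2$, we conclude that

$$d(X,Z)\to\tfrac12\mathrm E|\exp(\zeta-\sigma^2/2)-1|=2\Phi(\sigma/2)-1 .\qquad\square$$

## 5. Thresholds for Random Samples

Suppose that for each $n$ the data are independent draws from a distribution which, like $k$, $g$ and the prior, may depend on $n$. Let $y_i$ be $g(x_i)$ standardised by its true mean and nonsingular true covariance matrix. Write $y,y'$ for independent copies, and $\mu_j=\mathrm Ey^{\otimes j}$. If $\Sigma_n$ is singular we set $D_n=1$ and $\varepsilon_n=0$.

THEOREM 4. *Assume that $\mathrm E|y|^{12}=O(k^6)$ and that $\varepsilon_n\to0$ in probability. Then $D_n\to0$ in probability if and only if*

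$$k^3/n^2\to0,\qquad\|\mu_3\|^2/n\to0,\qquad\|\mu_4\|/n\to0.\tag{5.1}$$

*If $k^3/n^2\to\infty$, then $D_n\to1$ in probability. If $y$ has independent coordinates with uniformly bounded twelfth moments, as for normal data, and $k^3/n^2\to s^2$ with $0\leqslant s<\infty$, then $D_n\to2\Phi(s/\sqrt6)-1$ in probability.*

*Proof.* We may argue along subsequences. If $k>n^{4/5}$, then (5.1) fails, and $D_n\to1$ by (4.1) and Theorem 2. So assume $k\leqslant n^{4/5}$. The $p_{ij}$ are affine invariant and can be computed from the $y_i$. Put $m_j=n^{-1}\sum_i y_i^{\otimes j}$. Then $|m_1|=O_p(\sqrt{k/n})$.

With $B=n^{59/60}$, Markov's inequality gives $n\Pr\{|y|^2>B\}\to0$ and $\mathrm E|y|^2I\{|y|^2>B\}\to0$. We now use the matrix Bernshteĭn inequality (Tropp, 2012). It shows that an average of $n$ i.i.d. positive semidefinite $k\times k$ matrices, with norm at most $B$ and mean at most $I$, deviates from its mean by more than $t\in(0,1)$ with probability at most $2k\exp(-ct^2n/B)$. Hence $m_2$, and also the sample covariance matrix, differ from $I$ by $o_p(1)$ in operator norm. Expanding the centred sample tensors, we find for the tensors $M_j$ of $P_n$ that

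$$\|M_3\|=(1+o_p(1))\|m_3\|+O_p(k/\sqrt n),\qquad\|M_4\|=(1+o_p(1))\|m_4\|+o_p(\|m_3\|+\sqrt k).\tag{5.2}$$

If $k$ is bounded, then (5.1) holds and $\Delta_n\to0$ in probability. So let $k\to\infty$. We have $\mathrm E(y\cdot y')^2=k$ and $\mathrm E(y\cdot y')^{12}=O(k^{12})$. Hölder's inequality gives

$$\kappa:=\{\mathrm E(y\cdot y')^6\}^{1/2}=O(k^{27/10})=o(k^3).$$

Now $\|\mu_3\|^2\leqslant\kappa$, and the covariance operator of $e_i=y_i^{\otimes3}-\mu_3$ has Hilbert–Schmidt norm at most $\kappa$. Write

$$\|m_3\|^2=\|\mu_3\|^2+\frac2n\sum_i\langle\mu_3,e_i\rangle+\frac1{n^2}\sum_{i\ne j}\langle e_i,e_j\rangle+\frac1{n^2}\sum_i\|e_i\|^2 .$$

By Chebyshev's inequality the last three terms are, respectively,

$$O_p(\|\mu_3\|\sqrt{\kappa/n}),\qquad O_p(\kappa/n),\qquad n^{-1}\{\mathrm E|y|^6+o_p(k^3)\}.$$

Since $k^3\leqslant\mathrm E|y|^6=O(k^3)$, it follows from (5.2) that

$$\sum p_{ij}^3=(1+o_p(1))\,\frac{\|m_3\|^2}{n}=(1+o_p(1))\Big(\frac{\|\mu_3\|^2}{n}+\frac{\mathrm E|y|^6}{n^2}\Big).\tag{5.3}$$

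By Theorem 2, the first two conditions in (5.1) are therefore necessary, and $D_n\to1$ when $k^3/n^2\to\infty$.

Suppose now that the last bracket in (5.3) is bounded. As $\mathrm E\|m_4-\mu_4\|^2=O(k^4/n)$, we get from (5.2) that

$$\Big(\sum p_{ij}^4\Big)^{1/2}=(1+o_p(1))\|\mu_4\|/n+o_p(1).$$

Theorem 2 then gives the equivalence. For independent coordinates we have $\|\mu_3\|^2=O(k)$, $\|\mu_4\|=O(k)$ and $\mathrm E|y|^6/k^3\to1$. The last assertion follows from Theorem 3. □

*Remarks.* (1) For $k\leqslant n^{4/5}$, the covariance estimate above gives $\varepsilon_n=O_p\{an^{-1/2}\int(1+|y|)\,\mathrm dP_0\}$, where $y$ now denotes the standardised function $g$. A prior with bounded $a$ and $\int|y|^2\,\mathrm dP_0=O(k)$ is therefore negligible in this range. The remaining remarks assume $\varepsilon_n\to0$.

(2) For the indicators of $k$ out of $k+1$ equally likely categories, $|y|^2=k$, $\|\mu_3\|^2=k(k-1)$ and $\|\mu_4\|^2\leqslant k^3$. The condition is then $k=o(n^{1/2})$. For normal data it is $k=o(n^{2/3})$. There the population has no skewness, and the obstruction is the skewness of the sample itself.

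(3) Let the data consist of $n/2$ centred normal vectors together with their negatives. Then $\sum p_{ij}^3=0$. For $k\leqslant n^{4/5}$, the estimates above, with no centring needed, give $\Delta_n=O_p(k/n+k^2/n^{3/2})$. The Bernshteĭn–von Mises theorem thus holds for $k=o(n^{3/4})$. By (4.1) and Theorem 2, this growth condition is necessary for every sequence of data sets.
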